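\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\Rb{\mathbb R}
\def\Pb{\mathbb P}
\def\X{\mathbf X}
\def\x{\mathbf x}
\def\m{\mathbf m}
\def\e{\mathbf e}
\def\Hc{\mathcal H}
\def\Tc{\mathcal T}
\def\Dc{\mathcal D}
\def\Hbox{\overline{\mathcal H}_0^{\,\mathrm{box}}}
\def\eps{\varepsilon}

\begin{document}

\title{Equality between conditional copulas given all boxes\\ forces independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree-based tests compare the copulas of a random vector given that some covariates belong to data-driven boxes. We identify the null hypothesis of such procedures. For a smooth copula with a positive density, we prove that equality over all boxes forces the vector to be independent of the covariates, if and only if the copula is not affine in one of its arguments on a whole strip. This covers the usual parametric families in any dimension, and nothing is assumed about the conditional margins. An approximate version holds on finite grids of boxes, uniformly over the margins. Thus, under the simplifying assumption, every effect of the covariates on a margin changes the copula of some box. In return, any tree can be tested by permutations at a guaranteed finite-sample level, without sample splitting. Counter-examples show that the result fails for Kendall's tau and for nested events.
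\end{abstract}

\medskip
\noindent{\bf Keywords:} conditional copula, simplifying assumption, decision tree, collapsibility, permutation test.

\medskip
\noindent{\bf MSC 2020:} Primary: 62H05, 62G10; Secondary: 62H20, 39B22.

\section{Introduction}

Copulas are used to compare dependence across subpopulations because they ignore the margins within each of them. Tests of equality for separate samples go back to \cite{RS}. Derumigny and Fermanian \cite{DF} defined the subpopulations by discretizing some covariates, which avoids smoothing in high dimension. Derumigny, Fermanian and Min \cite{DFM} then let a decision tree search for the boxes whose conditional copulas, or Kendall's taus, differ the most. Since the tree may select any box, the natural null hypothesis is that all boxes have the same copula. The purpose of this work is to find out which distributions satisfy it.

\medskip

Let $\X=(\X_I,\X_J)\in\Rb^d$, where $I=\{1,\dots,p\}$ indexes the conditioned variables, $J=\{p+1,\dots,d\}$ indexes the covariates, and $2\le p<d$. Our only standing assumption is that the $d$ unconditional margins are continuous. When the margins of $\X_I$ given $\X_J=\x_J$ are continuous too, the pointwise conditional copula is unique \cite{Patton,FW}, and the simplifying assumption reads
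\[
\Hc_0:\ \text{the copula of $\X_I$ given $\X_J=\x_J$ is a fixed copula $C_s$, for almost every $\x_J$.}
\]
A \emph{box} is a product of intervals $A\subset\Rb^{d-p}$ with $\Pb(\X_J\in A)>0$. Denote by $C^A$ the copula of $\X_I$ given $\X_J\in A$, and by $C_I$ the unconditional one. We study
\[
\Hbox:\ A\mapsto C^A\ \text{is constant over all boxes.}
\]
Equivalently, no split of any box along a coordinate yields two different copulas. Indeed, equality for adjacent intervals extends to all intervals by continuity, and one proceeds one coordinate at a time. Continuity comes from the bound
\begin{equation}\label{lip}
\|C-C'\|_\infty\le (p+1)\|H-H'\|_\infty
\end{equation}
for continuous distribution functions $H,H'$ with copulas $C,C'$.

\medskip

Independence of $\X_I$ and $\X_J$ implies $\Hbox$, and shrinking the boxes shows that $\Hbox$ implies $\Hc_0$. These two bounds are far apart, since $\Hc_0$ leaves the conditional margins free. Like $\Hc_0$, the hypothesis $\Hbox$ is stated in terms of copulas only. Our main result is that it nonetheless coincides with independence. This holds for every smooth copula with a positive density, apart from an explicit class for which it is false. We put no condition on the way the margins depend on the covariates: they may jump, be nowhere continuous, have moving supports or have atoms.

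\medskip

The closest earlier work is \cite[Section 3.1]{DF}, together with \cite[Remark 1]{DFM}. They show that, for a fixed finite family of events, equality of the copulas neither implies $\Hc_0$ nor follows from it. Moreover, \cite[Proposition 12]{DF} proves that $\X_I$ and $\X_J$ are independent if, for every Borel set $A$, the vector $\X_I$ transformed by its margins given $A$ is independent of the event $\{\X_J\in A\}$. That hypothesis constrains the margins directly, whereas $\Hbox$ does not. Questions of the same kind are studied under the name of strong or uniform collapsibility, for odds ratios \cite{DL} and for the derivative of a conditional distribution function \cite{MXG}. Those measures are evaluated at fixed values of the variables, while a copula is evaluated at quantiles that move with the event. Invariance of a copula under truncation of its own arguments is characterized in \cite{Oakes,DJ}. Finally, it is well known that a change in the margins can distort conditional correlations \cite{FR}. We show that, for copulas and boxes, some distortion always occurs.

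\begin{rem}\label{rem:local}
Take one covariate $Z$, uniform on $(0,1)$, and let $\gamma(z)$ be the vector of the conditional margins given $Z=z$, evaluated at a fixed point. Then $\Hbox$ gives the equation
\begin{equation}\label{mean}
C\Big(\frac1{t-s}\int_s^t\gamma(z)\,dz\Big)=\frac1{t-s}\int_s^tC(\gamma(z))\,dz,\qquad s<t .
\end{equation}
With arbitrary Borel events, one could mix two conditional laws in all proportions, so that $C$ would be affine along segments. Intervals provide no such mixtures, and \eqref{mean} has curved solutions. For instance, the function $u^2v$ satisfies it for all $0<s<t$ along every curve $\gamma(z)=(x/z^2,\,yz)$. Hence a local argument cannot suffice, and the boundary values of the copula have to be used.
\end{rem}

Section~\ref{sec:two} treats the bivariate case, which contains the main difficulty. Section~\ref{sec:high} deals with higher dimensions and with $\Hc_0$. Finite families of boxes and tests are considered in Section~\ref{sec:tests}. The proofs are in Appendix~\ref{app:proofs} and the counter-examples in Appendix~\ref{app:examples}.

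\section{Rigidity in dimension two}\label{sec:two}

We call a copula $C$ \emph{rigid} if, for every random vector $\X$ as above such that $C^A=C$ for all boxes $A$, the vectors $\X_I$ and $\X_J$ are independent.

A bivariate copula is \emph{regular} if it is infinitely differentiable on $(0,1)^2$, its density $c$ is positive there, and $\int_0^1c(u,v)\,dv=\int_0^1c(v,u)\,dv=1$ for every $u\in(0,1)$. The density may vanish or explode at the boundary.

A non-empty open interval $L\subset(0,1)$ is \emph{flat} for the $k$-th coordinate if $u_k\mapsto C(u_1,\dots,u_p)$ is affine on $L$, whatever the other arguments. For $\mathbf U\sim C$, this means that $U_k$ is independent of the other coordinates given $U_k\in L$.

\begin{thm}\label{thm:two}
A regular bivariate copula is rigid if and only if it has no flat interval.
\end{thm}

If $C$ is real analytic on $(0,1)^2$, a flat interval forces $C(u,v)=uv$. This gives the following statement.

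\begin{cor}
The bivariate Gaussian, Student, Clayton (with positive parameter), Gumbel, Frank and Joe copulas that have a density are all rigid, except for the independence copula.
\end{cor}

Let us describe the proof. It is enough to consider one uniform covariate $Z$. Fix $\x\in\Rb^p$. Let $F_{k,z}$ and $F_{k,s,t}$ be the distribution functions of $X_k$ given $Z=z$ and given $s<Z\le t$. Set
\[
\gamma(z):=\big(F_{k,z}(x_k)\big)_{k\le p},\qquad \m(s,t):=\big(F_{k,s,t}(x_k)\big)_{k\le p},
\]
\[
B(\m,\zeta):=C(\m+\zeta)-C(\m)-\nabla C(\m)\cdot\zeta .
\]
Write $\m=\m(s,t)$. Differentiating \eqref{mean} with respect to one end of the interval, and then with respect to the other, gives
\begin{align}
&B\big(\m,\gamma(t)-\m\big)=B\big(\m,\gamma(s)-\m\big)=0,\label{tan}\\
&D^2C(\m)\big[\gamma(t)-\m,\gamma(s)-\m\big]=0.\label{conj}
\end{align}
When the pointwise margins are continuous, we can write
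\begin{equation}\label{xi}
F_{k,t}=F_{k,s,t}+\xi_k^{s,t}\circ F_{k,s,t},\qquad F_{k,s}=F_{k,s,t}+\eta_k^{s,t}\circ F_{k,s,t},
\end{equation}
with continuous functions $\xi_k^{s,t},\eta_k^{s,t}$ on $[0,1]$. As $\x$ varies, $\m$ covers the whole square. So \eqref{tan} and \eqref{conj} are equations for two vector fields whose $k$-th components depend on the $k$-th variable only.

\begin{prop}\label{prop:key}
Let $p=2$ and let $C$ be regular. Assume that the copula given $s<Z\le t$ is $C$ for all $s<t$, and that the $F_{k,z}$ are continuous for almost every $z$. Then, for almost every $t$ and every $s\in[0,t)$, each connected component of $\{\xi_k^{s,t}\ne0\}$ is flat for the $k$-th coordinate.
\end{prop}

If $\xi^{s,t}$ leaves zero at a saddle point of $C$, it does so along a field $(a(u),b(v))$ on which the Hessian form vanishes. An expansion to the fourth order shows that $b'-a'$ cannot change sign along the integral curves of this field. Since $c>0$, such a curve can then be followed up to the boundary of the square, where it contradicts either the uniformity of the margins or \eqref{conj}. The fourth order cannot be avoided, even for Gaussian copulas (Appendix~\ref{app:examples}).

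\section{Rigidity in higher dimensions}\label{sec:high}

For $p>2$, call $C$ \emph{regular} if it is continuously differentiable on $(0,1)^p$ and its bivariate margins are regular.

\begin{thm}\label{thm:high}
A regular copula of any dimension $p\ge2$ is rigid if and only if it has no flat interval. In particular, a regular and real analytic copula is rigid if and only if none of its coordinates is independent of the vector formed by the others.
\end{thm}

The condition concerns the joint copula, and it may hold even if all pairs are independent. We can now relate $\Hbox$ to the simplifying assumption, at every scale.

\begin{cor}\label{cor:simp}
Assume $\Hc_0$ with a rigid copula $C_s$, and let $A$ be a box. All the boxes contained in $A$ have the same conditional copula if and only if every $X_k$, $k\in I$, is independent of $\X_J$ given $\X_J\in A$.
\end{cor}

\begin{rem}
In applications, each $X_k$ is often replaced by a residual $T_k(X_k,\X_J)$, where $T_k$ is continuous and strictly increasing in its first argument. This changes neither $\Hc_0$ nor $C_s$. Under the assumptions of Corollary~\ref{cor:simp}, the residuals satisfy $\Hbox$ only if each of them is exactly independent of $\X_J$. Specification errors in different margins can never cancel on all boxes. Up to monotone maps, the conditional probability integral transforms, used for instance in \cite{KS}, are therefore the only residuals that turn $\Hbox$ into $\Hc_0$.
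\end{rem}

\section{Finite families and data-driven boxes}\label{sec:tests}

Because rigidity involves no condition on the margins, it passes to finite families in a uniform way. Let $\mathcal A_N$ be the family of boxes whose end points are marginal quantiles of orders $0,1/N,\dots,1$. Measure the dependence by
\[
\Delta(\X):=\sup_{\x}\big|\Pb(\X\le\x)-\Pb(\X_I\le\x_I)\,\Pb(\X_J\le\x_J)\big| .
\]
Let $\mathcal C$ be a set of rigid copulas that is compact for the uniform norm, such as the Clayton copulas with parameter in $[1,5]$.

\begin{thm}\label{thm:finite}
For every $\eps>0$, there is $N=N(\eps,d,\mathcal C)$ such that, for every $\X$ and every $C\in\mathcal C$,
\[
\max_{A\in\mathcal A_N}\Pb(\X_J\in A)\,\|C^A-C\|_\infty\le 1/N\quad\Longrightarrow\quad\Delta(\X)<\eps .
\]
\end{thm}

Now observe $n$ independent copies $(\X_{i,I},\X_{i,J})$ of $\X$. In the simulations of \cite{DFM}, one half of the sample builds the tree and the other half tests it. Permutations are not justified a priori, since groups with equal copulas need not be exchangeable; see \cite{Seo}, where they are only asymptotically valid. Under $\Hbox$, rigidity restores exchangeability. The classical permutation principle, used for trees in \cite{HHZ}, then applies.

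For a statistic $T_n$, let $\hat\pi_n$ be the proportion of the permutations $\sigma$ for which $T_n$, computed on $(\X_{\sigma(i),I},\X_{i,J})_{i\le n}$, is at least its observed value. Let $n_A$ be the number of observations with $\X_{i,J}\in A$. Let $\hat C^A$ be any copula of the empirical law of $\X_I$ on this subsample, and $\hat C$ one for the whole sample.

\begin{cor}\label{cor:test}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] If $C_I$ is rigid and $\Hbox$ holds, then $\Pb(\hat\pi_n\le\alpha)\le\alpha$ for every $n$ and every statistic $T_n$. This includes the statistics of \cite{DFM}, when the tree is grown on the whole sample and grown again after each permutation.
\item[(ii)] For $T_n=\max_A(n_A/n)\|\hat C^A-\hat C\|_\infty$ and every $\eps>0$, $\Pb(\hat\pi_n\le\alpha)$ tends to one uniformly over the laws such that $C_I\in\mathcal C$ and $\Delta(\X)\ge\eps$.
\end{itemize}
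\end{cor}

The statistic in (ii) only uses ranks within boxes. It nevertheless gives a consistent test of independence, including against alternatives that satisfy $\Hc_0$.

\section{Conclusion}

For a regular copula without flat interval, equality of the conditional copulas over all boxes is the same hypothesis as independence from the covariates. A search over boxes can therefore be calibrated by permutations. A rejection shows that the covariates matter, but it does not tell whether they act on the pointwise copula or only on the margins.

Three limits should be noted. Our proof uses the smoothness and the positivity of the density, and the classification of the other copulas is left open. The integer $N$ in Theorem~\ref{thm:finite} comes from compactness and is not explicit. Finally, consistency is proved for the exhaustive search, and not for a greedy tree.

\appendix

\section{Proofs}\label{app:proofs}

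\subsection{Preliminaries}\label{app:prelim}

Let $p\ge2$, let $Z$ be uniform on $(0,1)$, and assume that the copula given $s<Z\le t$ is a regular copula $C$ for all $s<t$. Let $\Tc$ be the set of the $z\in(0,1)$ that are Lebesgue points of $z\mapsto\Pb(\X_I\le\x\mid Z=z)$ for all $\x\in(\mathbb Q\cup\{+\infty\})^p$. It has full measure. For such $\x$, shrinking the interval gives $\Pb(\X_I\le\x\mid Z=z)=C(\gamma(z))$ on $\Tc$, whence \eqref{mean}.

Multiply \eqref{mean} by $t-s$ and differentiate at an end point that belongs to $\Tc$. This gives the corresponding identity in \eqref{tan}, provided that $\m\in(0,1)^p$. By one-sided limits, it holds for all such real $\x$, and also with $F_{k,z}(x_k-)$ in place of $F_{k,z}(x_k)$. The same is true for every pair of coordinates.

\begin{lem}\label{lem:atoms}
If $C$ has no flat interval, the $F_{k,t}$ are continuous for almost every $t$.
\end{lem}

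\begin{proof}
Suppose that $t\in\Tc$ and that $F_{1,t}$ jumps from $f_-$ to $f_+$ at $x^*$. Removing a null set of $t$, we may assume $0<F_{1,0,1}(x^*)<1$.

Assume first that $u:=F_{1,0,t}(x^*)\in(0,1)$; the case $F_{1,t,1}(x^*)\in(0,1)$ is identical. For $l\ne1$, let $C_{1l}$ be the bivariate margin. Subtracting the identities \eqref{tan} for $f_+$ and $f_-$ gives
\[
\frac{C_{1l}(f_+,F_{l,t}(y))-C_{1l}(f_-,F_{l,t}(y))}{f_+-f_-}=\partial_1C_{1l}\big(u,F_{l,0,t}(y)\big)
\]
whenever $0<F_{l,0,t}(y)<1$. By regularity, the right-hand side takes all values in $(0,1)$. The left-hand side is an increasing homeomorphism of $[0,1]$ applied to $F_{l,t}(y)$. So $F_{l,t}$ is continuous for every $l\ne1$.

Let $s_n\uparrow t$ be such that $F_{1,s_n,t}(x^*)$ converges to some $u^*\in[f_-,f_+]$. Suppose $u^*>f_-$. Fix $u'\in(f_-,u^*)$ and $\mathbf v\in(0,1)^{p-1}$, and choose $\x^n$ such that $\m(s_n,t)=(u',\mathbf v)$. Then $x_1^n$ tends to $x^*$ from below, and $F_{l,s_n,t}\to F_{l,t}$ uniformly for $l\neq1$. Hence $\gamma(t)\to(f_-,\mathbf v)$, and \eqref{tan} yields
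\[
C(f_-,\mathbf v)=C(u',\mathbf v)+\partial_1C(u',\mathbf v)(f_--u').
\]
Thus $(f_-,u^*)$ is flat. If $u^*=f_-$, the same argument shows that $(u^*,f_+)$ is flat. Both cases are excluded.

It remains that $\{F_{1,0,t}(x^*),F_{1,t,1}(x^*)\}=\{0,1\}$. With $U_1=F_{1,0,1}(X_1)$, the event $\{Z\le t\}$ is then almost surely $\{U_1\le t\}$ or $\{U_1>1-t\}$. If this happens for uncountably many $t$, then $C$ is the copula given $U_1\in L_n$, for some intervals $L_n$ that shrink to a point $u\in(0,1)$. In the limit,
\[
C\big(r,(\partial_1C_{1l}(u,v_l))_{l\ne1}\big)=r\,\partial_1C(u,\mathbf v),\qquad r\in(0,1),\ \mathbf v\in(0,1)^{p-1}.
\]
So $(0,1)$ is flat, which is again excluded.
\end{proof}

Suppose now that the pointwise margins are continuous almost everywhere, and remove the exceptional points from $\Tc$. At $z\in\Tc$, the one-sided averages of the conditional distribution functions converge uniformly in $\x$, so we may differentiate at every real $\x$. In particular,
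\begin{equation}\label{der}
\partial_s\m(s,t)=-\frac{\gamma(s)-\m(s,t)}{t-s},\qquad \partial_t\m(s,t)=\frac{\gamma(t)-\m(s,t)}{t-s},
\end{equation}
for $s\in\Tc$ and $t\in\Tc$ respectively. When $p=2$ and $s,t\in\Tc$, differentiating $B(\m,\gamma(t)-\m)=0$ in $s$ gives \eqref{conj}.

If $F_{k,s,t}(x)=F_{k,s,t}(x')$, the same equality holds on all subintervals of $[s,t]$, and so for $F_{k,t}$ when $t\in\Tc$. Hence \eqref{xi} defines $\xi_k^{s,t}$. The map $u\mapsto u+\xi_k^{s,t}(u)$ is nondecreasing from $[0,1]$ onto $[0,1]$, and is therefore continuous. The same holds for $\eta_k^{s,t}$ when $s\in\Tc$.

\subsection{Proof of Proposition~\ref{prop:key}}

Fix $t\in\Tc$. Subscripts $u,v$ denote partial derivatives. We call \emph{displacement} a continuous field $\zeta(u,v)=(\zeta_1(u),\zeta_2(v))$ such that $\m+\zeta(\m)\in[0,1]^2$ and $B(\m,\zeta(\m))=0$ for all $\m\in(0,1)^2$. By \eqref{tan}, the fields $\xi^{s,t}$ are displacements, and so are the $\eta^{s,t}$ for $s\in\Tc$. Steps 1 to 6 prove the following claim.

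\medskip
\noindent\emph{Claim. Let $\m_0=(u_0,v_0)\in(0,1)^2$. Assume that $\det D^2C>0$ at $\m_0$, or that $\det D^2C<0$ and $C_{uu}C_{vv}\ne0$ at $\m_0$. Then $\xi^{s,t}(\m_0)=0$ for all $s\in[0,t)$.}

\medskip
\noindent{\bf Step 1: leaving zero.}
Choose $\x$ such that $\gamma(t)=\m_0$, and write $\gamma^0,\m^0$ for the associated functions. Let $s_0$ be the smallest $s\in[0,t]$ such that $\m^0(\cdot,t)=\m_0$ on $[s,t)$. If $s_0=0$, the claim holds. Assume $s_0>0$.

The function $|\m^0(s,t)-\m_0|^2$ is locally Lipschitz on $[0,t)$. It tends to zero as $s\uparrow s_0$, and it does not vanish identically on any left neighborhood of $s_0$. So its derivative is negative at some points $s_n\in\Tc$ with $s_n\uparrow s_0$. Set $\xi^n:=\xi^{s_n,t}$, $\eta^n:=\eta^{s_n,t}$ and $\m_n:=\m^0(s_n,t)$. By \eqref{der} and \eqref{conj},
\begin{equation}\label{start}
\m_n\to\m_0,\qquad\xi^n(\m_n)\to0,\qquad\xi^n(\m_n)\cdot\eta^n(\m_n)<0,\qquad D^2C[\xi^n,\eta^n]\equiv0 .
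\end{equation}
Along a subsequence, the direction of $\xi^n(\m_n)$ converges. Since $B(\m_n,\xi^n(\m_n))=0$, the form $D^2C(\m_0)$ vanishes in the limiting direction. This is impossible if $\det D^2C(\m_0)>0$. In the other case, the direction is $(1,\lambda_0)$ with $\lambda_0\in\Rb\setminus\{0\}$.

\medskip
\noindent{\bf Step 2: expansions of small displacements.}
Let $\m_*\in(0,1)^2$ satisfy $\det D^2C(\m_*)<0$, and let the form vanish on $(1,\lambda_*)$, where $\lambda_*\neq0$. The function
\[
r^{-2}B\big(\m,r(1,\lambda)\big)=\int_0^1(1-\tau)\,D^2C\big(\m+\tau r(1,\lambda)\big)[(1,\lambda),(1,\lambda)]\,d\tau
\]
is smooth near $(\m,r,\lambda)=(\m_*,0,\lambda_*)$. It vanishes there, and its derivative in $\lambda$ does not. The implicit function theorem gives an open rectangle $N_1\times N_2\ni\m_*$, a number $\vartheta\in(0,|\lambda_*|)$ and a smooth function $\Lambda$ with $|\Lambda-\lambda_*|<\vartheta/2$. For $\m$ in the rectangle and $r$ small, $\Lambda(\m,r)$ is the only zero such that $|\lambda-\lambda_*|\le\vartheta$.

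Let $\zeta$ be a displacement. Suppose that, at some point $(u',v')$ of the rectangle, $\zeta$ is small, non-zero, and has a slope within $\vartheta$ of $\lambda_*$. By the continuity of $\zeta_2$,
\begin{equation}\label{branch}
\zeta_2(v)=\zeta_1(u')\,\Lambda\big(u',v,\zeta_1(u')\big)\qquad\text{for all }v\in N_2 .
\end{equation}
After shrinking the rectangle, a symmetric formula expresses $\zeta_1$ on $N_1$ in terms of $\zeta_2(v')$.

Call a sequence of displacements $\zeta^n$ \emph{vanishing} if, at some points tending to $\m_0$, the vectors $\zeta^n$ are non-zero, tend to zero, and have slopes tending to $\lambda_0$. The sequence $\xi^n$ is vanishing. By \eqref{branch} and its symmetric version, the points can be taken equal to $\m_0$. We call $\eps=\zeta_1^n(u_0)$ the parameter of $\zeta^n$, and we write $\eps_n$ for that of $\xi^n$. The same formulas show that, near $u_0$ and $v_0$,
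\begin{equation}\label{exp}
\begin{split}
\zeta_1^n(u)&=a(u)\big(\eps+\alpha_2(u)\eps^2+\alpha_3(u)\eps^3\big)+O(\eps^4),\\
\zeta_2^n(v)&=b(v)\big(\eps+\beta_2(v)\eps^2+\beta_3(v)\eps^3\big)+O(\eps^4),
\end{split}
\end{equation}
locally uniformly as $n\to\infty$. The coefficients are smooth, they are the same for all vanishing sequences, and $a,b$ do not vanish. Such coefficients are unique. Hence there are largest open intervals $L_1\ni u_0$ and $L_2\ni v_0$ in $(0,1)$ on which expansions with these properties hold. They satisfy:
\begin{itemize}
\item[(E)] If some points of $L_1\times L_2$ tend to $\m_*\in(0,1)^2$, with $\det D^2C(\m_*)<0$, and if $b/a$ tends to a finite non-zero limit along them, then $\m_*\in L_1\times L_2$.
\end{itemize}
Indeed, by \eqref{null} below, the limit is a null slope $\lambda_*$ at $\m_*$. Take for $(u',v')$ one of these points close to $\m_*$, and insert \eqref{exp} into \eqref{branch} and its symmetric version. This extends \eqref{exp} to $N_1$ and $N_2$.

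\medskip
\noindent{\bf Step 3: local equations.}
Set $\e:=(a,b)$. The term of order $\eps^2$ in $B(\m,\zeta^n(\m))=0$ gives
\begin{equation}\label{null}
D^2C[\e,\e]=0\qquad\text{on }L_1\times L_2 .
\end{equation}
Define
\[
\Dc:=a\partial_u+b\partial_v,\qquad w:=abc,\qquad q:=a\,\Dc C_u=-b\,\Dc C_v,\qquad\delta:=b'-a',
\]
where the two expressions of $q$ agree by \eqref{null}. Then $a^2C_{uu}=q-w$ and $b^2C_{vv}=-q-w$. Therefore
\begin{equation}\label{form}
D^2C[(a\alpha,b\beta),(a\tilde\alpha,b\tilde\beta)]=q(\alpha\tilde\alpha-\beta\tilde\beta)-w(\alpha-\beta)(\tilde\alpha-\tilde\beta),\qquad q^2=-a^2b^2\det D^2C .
\end{equation}
Moreover $q_v=a(\Dc c+b'c)$ and $q_u=-b(\Dc c+a'c)$, so that
\begin{equation}\label{Dq}
\Dc q=w\delta .
\end{equation}
Differentiating \eqref{null} gives $D^3C[\e,\e,(a\alpha,b\beta)]=-2q(a'\alpha-b'\beta)$. In particular,
\begin{equation}\label{third}
D^3C[\e,\e,\e]=2q\delta .
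\end{equation}
Applying $\Dc$ to \eqref{third} gives $D^4C[\e,\e,\e,\e]=2w\delta^2+2q\,\Dc\delta+6q(a'^2-b'^2)$.

Let $\Omega$ be the connected component of $\{q\ne0\}\subset L_1\times L_2$ that contains $\m_0$. The term of order $\eps^3$ in $B=0$ is $q(\alpha_2-\beta_2+\delta/3)=0$. Thus $\alpha_2(u)-a'(u)/3=\beta_2(v)-b'(v)/3$ on $\Omega$, and both sides equal a constant $k_0$. We replace the parameter $\eps$ by $\eps+k_0\eps^2$. Then $\alpha_2=a'/3$ and $\beta_2=b'/3$ on $\Omega$. With $S:=q(a'^2-b'^2)-w\delta^2$, the term of order $\eps^4$ is
\[
q(\alpha_3-\beta_3)+\frac S{18}-\frac{q(a'^2-b'^2)}3+\frac{2w\delta^2+2q\,\Dc\delta+6q(a'^2-b'^2)}{24}=0,
\]
that is,
\begin{equation}\label{fourth}
q(\alpha_3-\beta_3)=\frac S{36}-\frac{q\,\Dc\delta}{12}\qquad\text{on }\Omega .
\end{equation}

We also need the shape of $\eta^n$. The vector $D^2C\,\xi^n/\eps_n$ tends to $(q/a,-q/b)$ locally uniformly. By \eqref{start}, $\eta_1^n(u)/a(u)=(1+o(1))\,\eta_2^n(v)/b(v)$ uniformly on every compact rectangle in $\Omega$. Chaining such rectangles, we get numbers $\mu_n$ such that
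\begin{equation}\label{eta}
\eta_1^n=\mu_n\,a\,(1+o(1)),\qquad\eta_2^n=\mu_n\,b\,(1+o(1))\qquad\text{locally uniformly on }\Omega .
\end{equation}
By \eqref{start} again, $\mu_n\eps_n<0$ for large $n$.

\medskip
\noindent{\bf Step 4: if $\delta\not\equiv0$ on $\Omega$, then $\eta^n$ is vanishing.}
Take $\bar\m\in\Omega$ with $\delta(\bar\m)\ne0$. By \eqref{third}, $D^3C(\bar\m)[\e,\e,\e]\ne0$. Choose $\x$ such that $\gamma(t)=\bar\m$. In this step, $\gamma$ and $\m(\cdot,\cdot)$ refer to this $\x$. Set $\bar\m_n:=\m(s_n,t)$, so that $\bar\m_n+\xi^n(\bar\m_n)=\bar\m$. The maps $u\mapsto u+\xi_k^n(u)$ are monotone and tend to the identity on $L_k$. Hence $\bar\m_n\to\bar\m$, and
\begin{equation}\label{bar}
\bar\m-\bar\m_n=\eps_n\big(\e(\bar\m)+o(1)\big),\qquad\gamma(s_n)-\bar\m_n=\mu_n\big(\e(\bar\m)+o(1)\big).
\end{equation}

We first show that $s_0=t$. Otherwise $\gamma^0=\m_0$ on $\Tc\cap(s_0,t]$. For $t'$ in this set,
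\[
\m_0-\m^0(s_n,t')=\frac{t-s_n}{t'-s_n}\,(\m_0-\m_n).
\]
So $(\xi^{s_n,t'})_n$ is vanishing, and it tends to zero locally uniformly on $L_1\times L_2$. Consequently $\gamma(t')=\m(s_0,t')$ whenever $\m(s_0,t')\in L_1\times L_2$. Since $\m(s_0,t)=\bar\m$, \eqref{der} shows that $\m(s_0,\cdot)$ is constant on $(s_0,t]$. Thus $\gamma=\bar\m$ almost everywhere on this interval. Now apply \eqref{mean} on $[s_n,t']$ and let $t'$ vary in $(s_0,t]$. It follows that $C$ is affine on a non-degenerate segment that starts at $\bar\m_n$ and is parallel to $\bar\m-\bar\m_n$. By \eqref{bar}, $D^3C(\bar\m)[\e,\e,\e]=0$, a contradiction. Hence $s_n\to t$.

Next, the points $\bar\m_n$ do not eventually lie on one line through $\bar\m$. Otherwise $\phi(\tau):=C(\bar\m+\tau\e(\bar\m))$ would satisfy $\phi(0)=\phi(\tau_n)-\tau_n\phi'(\tau_n)$ for some non-zero $\tau_n\to0$, by \eqref{tan}. This forces $\phi'''(0)=0$. So there are two large indices $i$ for which the vectors $\bar\m-\bar\m_i$ are linearly independent. For these two indices and $z\in\Tc$ close to $t$, \eqref{conj} reads
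\[
D^2C\big(\m(s_i,z)\big)\big[\gamma(s_i)-\m(s_i,z),\ \gamma(z)-\m(s_i,z)\big]=0 .
\]
This is a linear system for $\gamma(z)$, whose coefficients are continuous in $z$. At $z=t$, its rows are non-zero by \eqref{bar}, and orthogonal to $\bar\m-\bar\m_i$. It is therefore non-singular, with solution $\bar\m$. Hence $\gamma(s_n)\to\bar\m$, and $\mu_n\to0$ by \eqref{bar}. By \eqref{eta}, $\eta^n$ is vanishing.

\medskip
\noindent{\bf Step 5: the sign of $\delta$ is constant along the integral curves of $\e$ in $\Omega$.}
We may assume that $\delta\not\equiv0$ on $\Omega$. By Step 4, $\eta^n$ has the expansion \eqref{exp}, with parameters $\eps_n'\to0$. Divide $D^2C[\xi^n,\eta^n]=0$ by $\eps_n\eps_n'$ and use \eqref{form}. At every point of $\Omega$,
\[
-(\eps_n+\eps_n')\frac{q\delta}3+(\eps_n^2+\eps_n'^2)\,q(\alpha_3-\beta_3)+\eps_n\eps_n'\frac S9=O\big(|\eps_n|^3+|\eps_n'|^3\big).
\]
At a point where $\delta\neq0$, this gives $\eps_n+\eps_n'=O(\eps_n^2+\eps_n'^2)$. Hence $\eps_n'/\eps_n\to-1$ and, along a subsequence, $(\eps_n+\eps_n')/\eps_n^2$ tends to some $\kappa\in\Rb$. Dividing by $\eps_n^2$ and using \eqref{fourth}, we obtain $3q\,\Dc\delta=-S-6\kappa q\delta$, that is,
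\[
3\,\Dc\delta=\Big(a'+b'+\frac{w\delta}q-6\kappa\Big)\,\delta\qquad\text{on }\Omega .
\]
Along an integral curve, this is a homogeneous linear equation for $\delta$ with a continuous coefficient. The assertion follows.

\medskip
\noindent{\bf Step 6: following an integral curve.}
The properties obtained so far are preserved when we replace $X_k$ by $-X_k$, exchange the two coordinates, or change the signs of $a,b,\eps_n,\mu_n$ together. By reflections, we may assume $a,b>0$, so that $w>0$. Exchanging the coordinates changes the sign of $q$, so we may assume $q>0$ on $\Omega$. Reflecting both coordinates and changing the signs keeps $a,b,q>0$ and reverses the sign of $\delta$. Thus we may assume that $\delta\ge0$ on a neighborhood $V\subset\Omega$ of some point $\m_1$.

By Step 5 and \eqref{Dq}, every forward integral curve started in $V$ has $\delta\ge0$ and $q$ nondecreasing. It stays in $\Omega$ as long as it stays in $L_1\times L_2$. Along it, $b/a$ is nondecreasing, since $\Dc\log(b/a)=\delta$. Also, $C_v$ is decreasing, since $\Dc C_v=-q/b$.

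Let $u'=a(u)$ and $v'=b(v)$, with $(u(0),v(0))=\m_1$. Let $\theta_1$ and $\theta_2$ be the exit times of $u$ from $L_1$ and of $v$ from $L_2$, and set $\theta_*:=\min(\theta_1,\theta_2)$. Since $0\le C_v\le1$,
\begin{equation}\label{int}
\int_{v(0)}^{v(\theta_*-)}\frac{dv}{b(v)^2}=\int_0^{\theta_*}\frac{d\theta}{b(v(\theta))}\le\frac1{q(\m_1)} .
\end{equation}
As $\int_0^{\theta_*}b\,d\theta\le1$, the Cauchy--Schwarz inequality gives $\theta_*<\infty$. Moving $\m_1$ slightly in the first coordinate, we may assume $\theta_1\ne\theta_2$. Let $\m_*=(u_*,v_*)$ be the limit of the curve at $\theta_*$. It does not belong to $L_1\times L_2$.

It suffices to show that $\m_*\in(0,1)^2$ and that $a,b$ are bounded along the curve. Indeed, \eqref{form} and $q\ge q(\m_1)$ then imply that $a,b$ are bounded away from zero and that $\det D^2C(\m_*)<0$. The monotone ratio $b/a$ has a finite positive limit, and (E) gives a contradiction.

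\smallskip
\emph{Case $\theta_1<\theta_2$.} Here $v_*\in L_2$, so $b$ is bounded. Since $b/a$ is nondecreasing, $a$ is bounded too. Suppose $u_*=1$. For a small $\tau_0>0$ and $0\le\tau\le\tau_0$, the curves $(u(\theta),v(\theta-\tau))$ start in $V$. Since $c>0$, we have $C_v\le c_0<1$ at their starting points, and therefore all along them. So
\[
C\big(u(\theta),v(\theta)\big)-C\big(u(\theta),v(\theta-\tau_0)\big)\le c_0\big(v(\theta)-v(\theta-\tau_0)\big).
\]
As $\theta\uparrow\theta_1$, this contradicts $C(1,v)=v$. Hence $u_*<1$.

\smallskip
\emph{Case $\theta_2<\theta_1$.} Here $K:=[u(0),u_*]$ is a compact subset of $L_1$, so $a$ is bounded. Moreover, $K$ lies in the projection of $\Omega$, because a neighboring curve $(u(\theta),v(\theta-\tau))$ stays in $\Omega$ beyond time $\theta_2$. By \eqref{exp} and \eqref{eta}, for a fixed large $n$, there is $c_1>0$ such that $\xi_1^n\eta_1^n/a^2\le-c_1$ on $K$. Along the curve, define the continuous functions
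\[
\rho:=\frac{\xi_2^n/b}{\xi_1^n/a},\qquad\tilde\rho:=\frac{\eta_2^n/b}{\eta_1^n/a},\qquad r:=\frac w{w+q}\in(0,1).
\]
By \eqref{form}, the exact identity $D^2C[\xi^n,\eta^n]=0$ is
\[
(\rho-r)(\tilde\rho-r)=(1-r)^2 .
\]
So neither factor vanishes. Both are positive at $\m_1$ if $n$ is large enough, because $\rho$ and $\tilde\rho$ tend to one there. They remain positive along the curve, and
\[
\rho\tilde\rho=r^2+r\big\{(\rho-r)+(\tilde\rho-r)\big\}+(1-r)^2\ge r^2+2r(1-r)+(1-r)^2=1 .
\]
Hence $\xi_2^n\eta_2^n\le-c_1b^2$. One of $\xi_2^n(v),\eta_2^n(v)$ is thus positive, and it is at most $1-v$. The other is at least $-1$. We get $c_1b(v)^2\le1-v$. So $b$ is bounded, and \eqref{int} forces $v_*<1$.

This proves the claim.

\medskip
\noindent{\bf Step 7: the remaining points.}
Let $\xi=\xi^{s,t}$ and let $L$ be a component of $\{\xi_1\ne0\}$. The function $\xi_1$ vanishes at the ends of $L$, and $u+\xi_1(u)\in\overline L$ for $u\in L$, by monotonicity. By the claim, every point of the strip $L\times(0,1)$ satisfies $\det D^2C=0$ or $C_{uu}C_{vv}=0$. These two closed conditions exclude each other, since $c>0$. So one of them holds on the whole strip.

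Suppose that $\det D^2C\equiv0$. Then $C_{uu}$ has a constant sign, and $C$ is convex or concave on the closed strip. Since $B(\m,\xi(\m))=0$, $C$ is affine between $\m$ and $\m+\xi(\m)$. The Hessian being semi-definite, $D^2C\,\xi=0$. It follows that $\xi_1$ and $\xi_2$ are smooth and non-zero on the strip. The computation of \eqref{Dq} applies to $(a,b)=\xi$, with $q\equiv0$, and gives $\xi_1'(u)=\xi_2'(v)$. Thus $\xi_1$ is affine on $L$ and vanishes at both ends, a contradiction.

Therefore $C_{uu}C_{vv}\equiv0$ on the strip. Then $C_{uuvv}=0$ on $\{C_{uu}\ne0\}$ and on the interior of $\{C_{uu}=0\}$, hence on the whole strip by continuity. For $u,u'\in L$, the function
\[
v\mapsto C(u,v)+C(u',v)-2\,C\big((u+u')/2,v\big)
\]
is consequently affine. It vanishes at $0$ and at $1$, so it is zero, and $L$ is flat. The second coordinate is symmetric.\qed

\subsection{Proof of Theorems~\ref{thm:two} and~\ref{thm:high}}

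Let $C$ be regular without flat interval. Consider first one uniform covariate. By Lemma~\ref{lem:atoms}, the pointwise margins are continuous. Fix $t\in\Tc$ and set $\xi:=\xi^{0,t}$.

Suppose that $\{\xi_k\ne0\}$ and $\{\xi_l\ne0\}$ have components $L$ and $L'$, for some $k\ne l$. By Proposition~\ref{prop:key}, the margin $C_{kl}$ is affine in each variable on $\overline L\times\overline{L'}$, where it has a constant density $c_{kl}>0$. For this pair, \eqref{tan} reduces to $c_{kl}\,\xi_k\xi_l=0$ on $L\times L'$, which is false. So at most one $\xi_k$ is not identically zero.

Let $L$ be a component of $\{\xi_k\ne0\}$, say with $\xi_k>0$ on $L$. Fix the other arguments of $C$ in $(0,1)$. Let $\phi$ be the resulting function of $u_k$, minus the affine function that agrees with it at the ends of $L$. By \eqref{tan},
\[
\phi\big(u+\xi_k(u)\big)=\phi(u)+\phi'(u)\,\xi_k(u),\qquad u\in L .
\]
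If $\max_{\overline L}\phi>0$, the largest maximizer $u$ is interior, and $u+\xi_k(u)\in\overline L$ is a larger one. This is impossible, and the same applies to $-\phi$. Hence $\phi=0$ and $L$ is flat, a contradiction. When $\xi_k<0$, use the smallest maximizer.

Thus $\xi^{0,t}=0$ for almost every $t$. By \eqref{der}, the margins do not depend on the interval. Nor does the copula, so $\X_I$ is independent of $Z$.

For general covariates, fix a box $A$ and $j\in J$. Given $\X_J\in A$, the variable $X_j$ has a continuous law. Let $Z$ be its probability integral transform. Up to null sets, the events $\{\X_J\in A,\ s<Z\le t\}$ are boxes. By the previous case, cutting $A$ along the $j$-th coordinate does not change the conditional law of $\X_I$. Starting from $\Rb^{d-p}$ and cutting each coordinate in turn, we reach any box. So $\X_I$ and $\X_J$ are independent.

Conversely, let $L$ be flat for the $k$-th coordinate. Take non-zero continuous functions $g,h$ on $[0,1]$, with zero integrals and absolute values less than one, $h$ being supported in $L$. Let $(\X_I,Z)$ have the density $1+g(z)h(x_k)$ with respect to the product of $C$ and the uniform law. Given $Z\in A$, let $\tau$ be the mean of $g(Z)$. By flatness, the conditional distribution function of $\X_I$ is
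\[
C\Big(x_1,\dots,x_k+\tau\int_0^{x_k}h,\dots,x_p\Big).
\]
Its copula is $C$, although $X_k$ depends on $Z$. So $C$ is not rigid.

Finally, if $C$ is analytic and has a flat interval for the $k$-th coordinate, then $\partial_k^2C\equiv0$. This means that $U_k$ is independent of the other coordinates.\qed

\subsection{Proof of Corollary~\ref{cor:simp}}

Suppose that all the boxes in $A$ have the copula $C$. By martingale convergence along dyadic partitions of $A$, $C$ is a copula of $\X_I$ given $\X_J=\x_J$, for almost every $\x_J\in A$. So $C=C_s$, and rigidity applies to the law of $\X$ given $\X_J\in A$. Conversely, if the pointwise margins are constant on $A$, then so is the pointwise joint law, by $\Hc_0$.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Otherwise, for every $N$, there are $\X^N$ and $C_N\in\mathcal C$ that satisfy the assumption, with $\Delta(\X^N)\ge\eps$. We may assume that the $d$ margins of $\X^N$ are uniform. Along a subsequence, $C_N\to C\in\mathcal C$, and the distribution functions of $\X^N$ converge uniformly to that of a vector $\X$ with uniform margins. In particular, $\Delta(\X)\ge\eps$.

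Let $A$ be a box for $\X$. Round its end points to multiples of $1/N$ to get $A_N$. The distribution function of $\X_I^N$ given $\X_J^N\in A_N$ converges uniformly to that of $\X_I$ given $\X_J\in A$. By \eqref{lip}, $C^A=C$. Since $C$ is rigid, $\Delta(\X)=0$, a contradiction. The pointwise margins of $\X$ may have atoms, which is why Lemma~\ref{lem:atoms} is needed.\qed

\subsection{Proof of Corollary~\ref{cor:test}}

(i) By rigidity, $\X_I$ and $\X_J$ are independent. The law of the sample is then invariant under the permutations considered, which gives the level.

(ii) Let $\hat H_A$ be the empirical distribution function of the subsample, and $\hat H$ that of the whole sample. There are no ties almost surely, and copulas are $1$-Lipschitz in each argument. So, for every distribution function $H$ with a copula $C$,
\begin{equation}\label{emp}
\|\hat C^A-C\|_\infty\le(p+1)\|\hat H_A-H\|_\infty+2p/n_A .
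\end{equation}
By Theorem~\ref{thm:finite}, each law in the class has a box with $\Pb(\X_J\in A)\|C^A-C_I\|_\infty>1/N$. The Glivenko--Cantelli theorem for rectangles holds uniformly over all laws. With \eqref{emp}, it gives $\Pb(T_n>1/(2N))\to1$ uniformly.

Now fix the data and draw $\sigma$ uniformly. Each permuted subsample is drawn without replacement. Hoeffding's inequality \cite[Section 6]{Hoeffding} gives, for fixed $A$, $\x$ and $r>0$,
\[
\Pb_\sigma\big((n_A/n)\,|\hat H_A(\x)-\hat H(\x)|>r\big)\le2e^{-2nr^2}.
\]
There are at most $(n+1)^{2d}$ distinct pairs $(A,\x)$. By a union bound and \eqref{emp} with $H=\hat H$, the probability that the permuted statistic exceeds $1/(2N)$ tends to zero, uniformly over the data. The result follows.\qed

\section{Three counter-examples}\label{app:examples}

Here $p=2$ and $Z$ is uniform on $(0,1)$.

\medskip
\noindent 1. \emph{Kendall's tau is not enough.} Let $\mathbf U$ have any copula $C$, with Kendall's tau $\tau$, and be independent of $Z$. Set $\X_I=\mathbf U+(2,\theta)\mathbf 1\{Z>1/2\}$. For a Borel set $A$ of positive probability, let $r=\Pb(Z>1/2\mid Z\in A)$. Kendall's tau given $Z\in A$ is
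\[
\big(r^2+(1-r)^2\big)\tau+2r(1-r)\,\mathbb E\big[\mathrm{sign}(U_2-U_2'+\theta)\big],
\]
where $\mathbf U'$ is an independent copy of $\mathbf U$. The expectation moves continuously from $-1$ to $1$ with $\theta$, so it equals $\tau$ for some $\theta$. All conditional Kendall's taus are then equal, and $\X_I$ depends on $Z$.

\medskip
\noindent 2. \emph{Nested events are not enough.} Let $C$ be a Frank copula, whose density is smooth and positive on the closed square. Set $F_t(u)=u+\eps tu(1-u)$ and
\[
H_t(u,v)=\partial_t\big\{t\,C(F_t(u),v)\big\}.
\]
For small $\eps>0$, $H_t$ is a distribution function on $[0,1]^2$, since it has the right boundary values and its mixed derivative is $c+O(\eps)$. Take it as the law of $\X_I$ given $Z=t$. The law given $Z\le t$ is $C(F_t(u),v)$. So all the events $\{Z\le t\}$ have the copula $C$, although $X_1$ depends on $Z$.

\medskip
\noindent 3. \emph{The first three orders are not enough.} Let $\mathbf G$ be a Gaussian vector, independent of $Z$, with unit variances and correlation $\rho=2\lambda/(1+\lambda^2)$, where $0<|\lambda|<1$. Denote its copula by $C$, and set $\X_I=\mathbf G+Z\,(1,\lambda)$. Given that $Z$ lies in an interval $A$ of length $h$, it is symmetric with variance $\sigma^2=h^2/12$. Replacing it by a Gaussian variable with the same mean and variance changes the distribution function of $\X_I$ by $O(h^4)$. The resulting correlation is
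\[
\frac{\rho+\lambda\sigma^2}{\sqrt{(1+\sigma^2)(1+\lambda^2\sigma^2)}}=\rho+O(h^4).
\]
By \eqref{lip}, $\|C^A-C\|_\infty=O(h^4)$, whereas both margins vary by an amount of order $h$ within $A$.

\end{document}
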